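# The Exact Feature Dimension of Convolutional Neural Networks on Approximately Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convolutional classifier $g\circ T$ can be universal only if its feature extractor $T$ keeps the classes apart. We determine how many features this takes when signals in $\mathbb R^n$ lie within distance $\beta$ of $s$-sparse vectors in an orthonormal basis, the classes are at distance at least $d_0$, and $T$ is chosen before the classes. Put $\theta=2\beta/d_0$. If $\theta\ge1$, no reduction of dimension is possible. If $\theta<1$, we give an exact formula for the minimum. Apart from the trivial cap $n$, it equals $\lfloor Q\rfloor$ or $\lfloor Q\rfloor-1$, where $Q=s+s/(1-\theta^2)$. A ReLU convolutional network with filters of size at most 3 attains the minimum, and no continuous map does better. Two channels are enough to reach $\lfloor Q\rfloor$.

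## 1 Introduction

A convolutional neural network (CNN) usually compresses its input into a short feature vector $T(x)$, which a fully connected network $g$ then classifies. One extractor $T$ often serves many tasks. Since $g$ cannot tell apart two signals with the same features, it is natural to ask how short this vector can be.

Bao, Li, Shen, Tai, Wu and Xiang [1] studied signals whose $m$ frame coefficients are within Euclidean distance $\beta$ of an $s$-sparse vector. Their universal approximation result rests on their Theorems 7 and 8. These assert that a CNN with small filters and on the order of $s\log(m/s)$ channels and outputs separates two such classes, under a condition on the gap $d_0$ that forces $d_0>4\beta$. Their extractor does not depend on the classes.

Our first goal is to replace this sufficient condition by a necessary and sufficient one. Theorem 3 determines the smallest feature dimension exactly. It shows that the threshold for the gap is $d_0>2\beta$, and that above it the number of features does not grow with the length of the signal. For example, if $s=100$ and $d_0=4\beta$, the minimum is 232 for every $n\ge232$. The construction works for every tight frame, and the matching lower bound is for orthonormal bases.

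The second goal concerns nonlinearity. The features in [1] are a function of a linear projection. We show that when $\beta>0$, such a projection must have rank proportional to $n$. This exposes a gap in the proof in the preprint version of [1], which our nonlinear construction closes.

Finally, we consider the size of the network. At the cost of at most one extra feature, two channels suffice. With strides, $O(Q\log m)$ nonzero parameters suffice.

We now review earlier work. Zhou [16] proved universality for CNNs whose feature dimension grows with depth. Wang and Wu [15] obtained logarithmic depth by storing the whole input in the channels. Li, Feng and Zhou [11] realized any $p$ linear features with $O(pn)$ parameters. Recent studies of the separation capacity of scattering networks on sparse data [8] and of memorization by invariant CNNs [6] concern labelings of finite samples.

Outside CNNs, the closest result is due to Cohen, DeVore, Petrova and Wojtaszczyk [4]. They obtain $\ell_2$ instance optimality, up to a constant factor, from Lipschitz encoders with $O(s\log(n/s))$ outputs. For merely continuous encoders, the classical tools of nonlinear widths leave a factor of two in our problem. Soft thresholding at an order statistic, as in the work of Stesin [14], followed by a Vandermonde matrix, gives $2\lfloor s/(1-\theta^2)\rfloor$ features. The Borsuk–Ulam theorem on an inscribed ball [5] gives the lower bound $\lfloor s/(1-\theta^2)\rfloor$. Adaptive continuous measurements [9] form a different model, because the resulting encoder is discontinuous.

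Two known ideas enter our proofs. The upper bound uses the principle, familiar from tropical geometry [2], that a linear relation among high powers forces a maximum to be attained many times. The lower bound starts from a join of circles of pairs, as in proofs of the van Kampen–Flores theorem [12]; see also [13] for nonlinear spheres in width estimates.

Section 2 states and proves the main results. Section 3 treats network size and margins, and Section 4 concludes. One computational lemma is proved in the Appendix.

## 2 Approximation Analysis on Approximately Sparse Classes

We first reduce universality to a separation property, and then decide when this property can hold.

### 2.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the ReLU, and $[u]_a^b=\min\{b,\max\{a,u\}\}$. Scalar functions act on vectors entrywise. The *peak set* of $z\in\mathbb R^m$ is
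$$M(z)=\{i:|z_i|=\|z\|_\infty\}.$$
Thus $M(0)$ contains every index, and $M(z')\subset M(z)$ for all $z'$ near $z$.

Fix an integer $1\le s\le m$, and let $\eta(z)$ be the distance from $z$ to the set of $s$-sparse vectors. Since $\eta(z)^2$ is $\|z\|^2$ minus the $s$ largest squares, we have
$$\|z\|^2\le\eta(z)^2+s\|z\|_\infty^2, \tag{1}$$
$$\eta(z)^2\le\sum_i(1-\omega_i)z_i^2\quad\text{if }\ 0\le\omega_i\le1\ \text{ and }\sum_{i:\,z_i\ne0}\omega_i\le s. \tag{2}$$

Let $W:\mathbb R^n\to\mathbb R^m$ be a filter bank with $W^\top W=I$. The basic example is $W=I$.

**Definition 1.** *A layer applies multi-channel convolutions with stride one, no padding and filters of size at most 3. It then adds one scalar bias per channel and applies $\sigma$. A CNN is a composition of layers, possibly preceded by $x\mapsto\sigma(Wx+b)$, whose output is read as one signal of length $m$, as in [1]. The feature dimension is the number of entries of the final output.*

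On a compact input set, a large bias makes $\sigma$ act as the identity on a channel, and the next layer can subtract that bias. We may therefore omit any activation, at the cost of adding a constant to the output.

### 2.2 Problem formulation

Fix $\beta>0$ and $R\ge d_0>0$, and put
$$\theta=\frac{2\beta}{d_0},\qquad \mathcal K=\{z\in\mathbb R^m:\|z\|\le R,\ \eta(z)\le\beta\},\qquad \mathcal D=\{x\in\mathbb R^n:Wx\in\mathcal K\}.$$

**Assumption 1.** *The classes $\Omega_0,\Omega_1$ are compact subsets of $\mathcal D$ at distance at least $d_0$.*

This is the setting of [1], with $R$ any sufficiently large bound on the signals. The target $f^*$ equals $i$ on $\Omega_i$. We call a continuous map $T:\mathcal D\to\mathbb R^p$ *universal* if, for all classes satisfying Assumption 1 and all $\epsilon>0$, some ReLU network $g$ with one hidden layer satisfies $|g\circ T-f^*|\le\epsilon$ on $\Omega_0\cup\Omega_1$.

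The order of the quantifiers matters. If $T$ could depend on the classes, a single feature approximating $f^*$ would always suffice. The CNN $x\mapsto\sigma(x+R)$ is injective on $\mathcal D$, so only $p<n$ is of interest.

### 2.3 Overview of the analysis

We use the following classical theorem.

**Theorem 1** ([10])**.** *ReLU networks with one hidden layer are dense in $C(\mathcal X)$ for every compact subset $\mathcal X$ of a Euclidean space.*

**Condition 1.** *A continuous map $T$ on $\mathcal D$, or on $\mathcal K$, is separating if $T(x)\ne T(y)$ whenever $\|x-y\|\ge d_0$.*

By compactness, a separating map has a *margin* $\ell>0$, meaning that $\|T(x)-T(y)\|\ge\ell$ for all such pairs. Hence Condition 1 survives small uniform perturbations. CNNs are Lipschitz, so a separating CNN is stable and separable in the sense of [1].

**Theorem 2.** *A continuous map is universal if and only if it is separating.*

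*Proof.* Sufficiency is the argument of [1, Theorem 2]: the sets $T(\Omega_0)$ and $T(\Omega_1)$ are compact and disjoint, so Theorem 1 applies to their labels. Conversely, if $T(x)=T(y)$ and $\|x-y\|\ge d_0$, every $g$ has error at least $1/2$ for the classes $\{x\}$ and $\{y\}$. □

To state the main theorem, let $\theta<1$ and set
$$\gamma_0=1-\theta^2,\qquad Q=s+\frac s{\gamma_0},\qquad P=p+1,\qquad k_+=\lceil p/2\rceil,\qquad k_-=\lfloor p/2\rfloor.$$
For $\gamma\in[0,\gamma_0]$ and $t\in[0,1]$, define
$$\alpha_\pm=\frac{1-\gamma\pm\sqrt{(1-\gamma)(\gamma_0-\gamma)}}2,\qquad \pi_\pm(t)=\frac{\gamma t}{\alpha_\pm+\gamma t},\qquad \lambda_\pm=\pi_\pm(1).$$
The numbers $\alpha_+\ge\alpha_->0$ are chosen so that
$$\alpha_++\alpha_-+\gamma=1,\qquad \frac1{\alpha_+}+\frac1{\alpha_-}=\frac{d_0^2}{\beta^2}. \tag{3}$$
At $\gamma=\gamma_0$ we have $\alpha_\pm=\theta^2/2$ and $\lambda_\pm=2s/Q$. Finally, put
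$$\Phi_p(\theta)=\max_{\substack{0\le\gamma\le\gamma_0\\0\le t\le1}}\ \min\big\{k_+\lambda_++\pi_+(t),\ \ k_-\lambda_-+\pi_-(1-t)\big\}. \tag{4}$$
This quantity depends only on $p$ and $\theta$.

**Theorem 3** (Main theorem)**.** *Let $1\le p<n$.*

1. *If $\theta<1$ and $\Phi_p(\theta)>s$, there is a universal CNN with feature dimension $p$.*
2. *Let $W$ be orthogonal. If $\theta\ge1$, or if $\theta<1$ and $\Phi_p(\theta)\le s$, then no continuous map $\mathcal D\to\mathbb R^p$ is universal.*

The next lemma, proved in Appendix A, evaluates the criterion and prepares the lower bound. For $r\ge0$ let
$$F_\pm(r,\gamma)=\lfloor r\rfloor\lambda_\pm+\pi_\pm(r-\lfloor r\rfloor).$$
These functions are continuous, and nondecreasing in $r$. The two entries in (4) are $F_+(r,\gamma)$ and $F_-(P-r,\gamma)$ with $r=k_++t$.

**Lemma 1.** *Let $\theta<1$ and $p\ge1$.*

1. *We have $P>Q\Rightarrow\Phi_p(\theta)>s\Rightarrow P+\gamma_0>Q$. For even $p$, the second implication is an equivalence.*
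2. *If $\Phi_p(\theta)\le s$, there is a continuous function $\gamma:[P/2,P]\to(0,\gamma_0]$ with $\gamma(P/2)=\gamma_0$ such that $F_+(r,\gamma(r))\le s$ and $F_-(P-r,\gamma(r))\le s$ for all $r$.*

Also, $\Phi_p(\theta)>s$ forces $k_-+1>s$, that is, $p\ge2s$. We obtain the following.

**Corollary 1.** *Let $W$ be orthogonal and $\theta<1$. The least feature dimension of a universal CNN, and also of a universal continuous map, is $\min\{n,p_0\}$, where $p_0=\min\{p:\Phi_p(\theta)>s\}$. Moreover,*
$$\max\{2s,\lfloor Q-1+\theta^2\rfloor\}\le p_0\le\lfloor Q\rfloor.$$

### 2.4 The separating property of CNNs

We work on $\mathcal K$. A separating map on $\mathcal K$, composed with the isometry $W$, is separating on $\mathcal D$. For orthogonal $W$ the two problems are the same. Assume $\theta<1$ until Section 2.4.3.

Let $A\in\mathbb R^{p\times m}$ be the unpadded convolution with the coefficient sequence of $(1+\zeta)^{m-p}$. It is a composition of $\lceil(m-p)/2\rceil$ single-channel convolutions with filter $(1,2,1)$ or $(1,1)$.

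**Lemma 2.** *Any $p$ columns of $A$ are independent. For every $p\times m$ matrix with this property, there is $\kappa>0$ such that each vector $h$ in the kernel has at least $P$ entries with $|h_i|\ge\kappa\|h\|_\infty$.*

*Proof.* A nontrivial combination of the rows of $A$ is the coefficient vector of a nonzero polynomial divisible by $(1+\zeta)^{m-p}$. By Descartes' rule of signs it has at least $m-p+1$ nonzero entries, so it cannot vanish at $p$ positions. Thus every $p\times p$ submatrix is invertible.

For the second claim, the $P$-th largest modulus of an entry is continuous and positive on the compact set of kernel vectors with $\|h\|_\infty=1$. □

All our distance estimates come from one inequality. Fix $\gamma\in(0,\gamma_0]$ and an ordered pair $(x,y)$. Call nonnegative weights $(\omega_i,\omega_i')$ *admissible* at $i$ if
$$(x_i-y_i)^2\le\frac{1-\omega_i}{\alpha_+}x_i^2+\frac{1-\omega_i'}{\alpha_-}y_i^2.$$

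**Lemma 3.** *The weights $(\pi_+(t),\pi_-(1-t))$ are always admissible, and hence so are $(\lambda_+,0)$, $(0,\lambda_-)$ and $(0,0)$. If $x_iy_i\ge0$, then $(\lambda_+,\lambda_-)$ is admissible. If in addition $|x_i|\le|y_i|$, then so is $(1,\lambda_-)$. For $x,y\in\mathcal K$ and admissible weights,*
$$\|x-y\|^2-d_0^2\le\frac{s\|x\|_\infty^2-\sum_i\omega_ix_i^2}{\alpha_+}+\frac{s\|y\|_\infty^2-\sum_i\omega_i'y_i^2}{\alpha_-}. \tag{5}$$

*Proof.* Put $u=\alpha_++\gamma t$, so that $1-u=\alpha_-+\gamma(1-t)$. Then
$$1-\pi_+(t)=\frac{\alpha_+}u,\qquad 1-\pi_-(1-t)=\frac{\alpha_-}{1-u}. \tag{6}$$
The first claim is the Cauchy–Schwarz inequality $(x_i-y_i)^2\le x_i^2/u+y_i^2/(1-u)$. In the two special cases, $(x_i-y_i)^2$ is at most $x_i^2+y_i^2$ and $y_i^2$ respectively, while $(1-\lambda_\pm)/\alpha_\pm\ge1$. Summing over $i$ and using (1) and (3) gives (5). □

Below, unspecified weights are $(0,0)$. Note also that clipping $z\mapsto[z]_{-a}^a$ maps $\mathcal K$ into itself.

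#### 2.4.1 Case I: $p\ge\lfloor Q\rfloor$

Here a very narrow network is enough.

**Theorem 4.** *Let $\lfloor Q\rfloor\le p<n$, and let $J\ge1$ be an integer with $4^{1/J}<P/Q$. There is a universal CNN with feature dimension $p$ in which $W$ is followed by $2J+2$ two-channel layers of filter size one, and then by $\lceil(m-p)/2\rceil$ layers with one output channel.*

*Proof.* Put
$$\tau_0^2=\frac{\beta^2}{2(Q-2s)},\qquad \tau_j=2^{j/J}\tau_0\quad(0\le j\le J).$$
Since $Q-2s=s\theta^2/\gamma_0$ and $P>Q$,
$$4(\beta^2+s\tau_0^2)=\frac{1+\theta^2}2d_0^2<d_0^2,\qquad (P-2s)\tau_J^2>2\beta^2. \tag{7}$$
Let $I_0=[0,\tau_0]$, $I_j=(\tau_{j-1},\tau_j]$ for $1\le j\le J$, and $I_{J+1}=(\tau_J,\infty)$. Let $\phi_N$ be the odd continuous function with slope $N^j$ on $I_j$. We claim that $z\mapsto A\phi_N(z)$ is separating for large $N$.

Otherwise, along a sequence $N\to\infty$, there are $x^{(N)},y^{(N)}\in\mathcal K$ at distance at least $d_0$ with
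$$h^{(N)}=\phi_N(x^{(N)})-\phi_N(y^{(N)})\in\ker A.$$
We may assume that they converge to $x,y$. Let $a$ be the largest value of $\max(|x_i|,|y_i|)$ among indices with $x_i\ne y_i$, attained at $i_0$, and let $j$ satisfy $a\in I_j$. Clipping $x$ and $y$ to $[-a,a]$ leaves $x-y$ unchanged. If $j=0$, then (1) and (7), applied to the clipped pair, give $\|x-y\|<d_0$. Hence $j\ge1$.

The interval between $x_{i_0}$ and $y_{i_0}$ meets $I_j\cup(-I_j)$ in positive length. Thus $|h^{(N)}_{i_0}|\ge\delta N^j$ for some $\delta>0$ and all large $N$. On the other hand, $h_i^{(N)}=O(N^{j-1})$ whenever $\max(|x_i|,|y_i|)<\tau_{j-1}$. By Lemma 2, at least $P$ indices satisfy $\max(|x_i|,|y_i|)\ge\tau_{j-1}$.

Suppose $j=J+1$. At least $P-2s$ of these indices lie outside the positions of the $s$ largest entries of $x$ and of $y$. Then $(P-2s)\tau_J^2\le\eta(x)^2+\eta(y)^2\le2\beta^2$, contrary to (7).

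Suppose $1\le j\le J$. Apply (5) to the clipped pair with $\gamma=\gamma_0$. At each of the $P$ indices, give weight $2s/Q$ to an entry of larger modulus and weight zero to the other. This yields
$$\frac{\theta^2}2\big(\|x-y\|^2-d_0^2\big)\le2s\tau_j^2-\frac{2sP}Q\tau_{j-1}^2<0,$$
again a contradiction. The claim follows.

The function $\phi_N$ is strictly increasing and has $2J+2$ breakpoints. Introducing them from left to right expresses $\phi_N$ as an affine map followed by $2J+2$ maps $u\mapsto u+c\,\sigma(u-b)$ with $c>-1$. Each of these uses one layer with channels $u$ and $\sigma(u-b)$, which the next layer combines. The remaining layers apply $A$. □

#### 2.4.2 Case II: $\Phi_p(\theta)>s$

To remove the last superfluous feature, we rescale each signal according to its peak set. We first list configurations that force two signals to be close.

**Lemma 4.** *Suppose $\Phi_p(\theta)>s$ and $x,y\in\mathcal K$. Each of the following conditions implies $\|x-y\|<d_0$.*

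- *(a) $|M(x)|\ge k_++1$, $|M(y)|\ge k_-+1$ and $|M(x)\cup M(y)|\ge P$.*
- *(b) $|M(x)|\ge k_-+1$, $M(x)\subset M(y)$, and $y=cx$ on $M(x)$ for some $c\in[0,1]$.*
- *(c) $|M(x)\cup M(y)|\ge P$, and some $i_0\in M(x)\cap M(y)$ has $x_{i_0}y_{i_0}\ge0$. In addition, either $\|x\|_\infty=\|y\|_\infty$, or $\|x\|_\infty\ge\|y\|_\infty$ and $|M(x)|\ge k_++1$.*

*Proof.* We may assume $(x,y)\ne(0,0)$. For (a) and (b), let $(\gamma,t)$ maximize (4), so that $\gamma>0$. By (5), it is enough to give each vector total weight greater than $s$ on its peak set.

(a) Choose $E\subset M(x)$ and $E'\subset M(y)$ of sizes $k_++1$ and $k_-+1$ with smallest intersection. Then $|E\cap E'|\le1$. Indeed, otherwise $|E\cup E'|<P$, and an unused index of $M(x)\cup M(y)$ could replace a common one. Use the weights $(\lambda_+,0)$ on $E\setminus E'$, $(0,\lambda_-)$ on $E'\setminus E$, and $(\pi_+(t),\pi_-(1-t))$ on $E\cap E'$. Both totals are at least $\Phi_p(\theta)$.

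(b) Apply Lemma 3 to the ordered pair $(y,x)$ with weights $(1,\lambda_-)$ on $M(x)$. Both totals are at least $(k_-+1)\lambda_-\ge\Phi_p(\theta)$.

(c) Take $\gamma=\gamma_0$ and $\lambda=2s/Q$. Use $(\lambda,\lambda)$ at $i_0$, $(\lambda,0)$ on the rest of $M(x)$, and $(0,\lambda)$ on $M(y)\setminus M(x)$. Put $a=\|x\|_\infty$, $b=\|y\|_\infty$, $n_1=|M(x)|$ and $n_2=|M(y)\setminus M(x)|+1$. Since $n_1+n_2\ge P+1$ and $k_++1\ge(P+1)/2$, either alternative gives
$$n_1a^2+n_2b^2=n_1(a^2-b^2)+(n_1+n_2)b^2\ge\frac{P+1}2(a^2+b^2).$$
So the right side of (5) is at most $2s\theta^{-2}(a^2+b^2)\big(1-(P+1)/Q\big)$. This is negative by Lemma 1. □

Call a pair $(x,y)$ *tied at level $a\ge0$* if

- $x_i=y_i$ whenever $\max(|x_i|,|y_i|)>a$, and
- $\max(|x_i|,|y_i|)\ge a$ for at least $P$ indices.

The set of pairs tied at some level is invariant under swapping and under common positive scaling. It is also closed: along a convergent sequence of pairs the levels are bounded, so we may assume that they converge and that the $P$ indices are fixed.

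**Lemma 5.** *Suppose $(x^{(N)},y^{(N)})\to(x,y)$ along a sequence of odd $N\to\infty$, and that the entrywise powers satisfy $A(x^{(N)})^N=A(y^{(N)})^N$. Then $(x,y)$ is tied.*

*Proof.* If $x=y$, take $a=0$. Otherwise let $a$ be the largest value of $\max(|x_i|,|y_i|)$ among indices with $x_i\ne y_i$, attained at $i_0$. Put $h^{(N)}=(x^{(N)})^N-(y^{(N)})^N$. The numbers $x_{i_0},y_{i_0}$ have different moduli or opposite signs, so $|h^{(N)}_{i_0}|^{1/N}\to a$. By Lemma 2, along a subsequence there are $P$ fixed indices with
$$\kappa|h_{i_0}^{(N)}|\le|h_i^{(N)}|\le2\max(|x_i^{(N)}|,|y_i^{(N)}|)^N.$$
Take $N$-th roots and pass to the limit. □

*Proof of Theorem 3, part 1.* Consider the closed sets
$$Z_\pm=\{z:|M(z)|\ge k_\pm+1\},\qquad U_\varepsilon=\{z\in Z_-:\operatorname{dist}(z,Z_+)\ge\varepsilon\},\quad 0<\varepsilon<1.$$
For even $p$ we have $Z_+=Z_-$, and $U_\varepsilon$ is empty. For odd $p$, the peak set has exactly $k_-+1$ elements on $U_\varepsilon$, and is therefore locally constant there.

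Label the subsets $E\subset\{1,\dots,m\}$ by distinct positive integers $j(E)$. Applying Tietze's theorem first within $Z_-$ and then in $\mathbb R^m$, we obtain a continuous $\rho_\varepsilon:\mathbb R^m\to(0,1]$ with
$$\rho_\varepsilon(z)=\varepsilon^{j(M(z))}\ \text{ on }U_\varepsilon,\qquad \rho_\varepsilon\le\varepsilon\ \text{ on }Z_-,\qquad \rho_\varepsilon(z)=1\ \text{ if }\operatorname{dist}(z,Z_-)\ge\varepsilon.$$
We claim that, for some $\varepsilon$ and some odd $N$, the map
$$z\mapsto A\big(\rho_\varepsilon(z)z\big)^N \tag{8}$$
is separating on $\mathcal K$.

Suppose not. By compactness and Lemma 5, for each $\varepsilon$ there are $x^\varepsilon,y^\varepsilon\in\mathcal K$ at distance at least $d_0$ whose rescaled pair $(\rho_\varepsilon(x^\varepsilon)x^\varepsilon,\rho_\varepsilon(y^\varepsilon)y^\varepsilon)$ is tied at some level $a_\varepsilon$. Order them so that $\rho_\varepsilon(x^\varepsilon)\le\rho_\varepsilon(y^\varepsilon)$. Along a sequence $\varepsilon\to0$,
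$$x^\varepsilon\to x,\qquad y^\varepsilon\to y,\qquad \rho_\varepsilon(x^\varepsilon)/\rho_\varepsilon(y^\varepsilon)\to c\in[0,1].$$
Then $\|x-y\|\ge d_0$, and $(cx,y)$ is tied. If $c<1$, then eventually $\rho_\varepsilon(x^\varepsilon)<1$, and hence $x\in Z_-$. After passing to a subsequence, one of three cases holds. Each leads to a contradiction.

*(i) $c=0$.* Since $(0,y)$ is tied, $|M(y)|\ge P$. As $x\in Z_-$, Lemma 4(a) applies to $(y,x)$.

*(ii) $c>0$, and no entry of the rescaled pair exceeds $a_\varepsilon$ in modulus.* Then $|M(x^\varepsilon)\cup M(y^\varepsilon)|\ge P>2k_-$, so one of $x^\varepsilon,y^\varepsilon$ lies in $Z_-$. Hence $\rho_\varepsilon(x^\varepsilon)\le\varepsilon$, and $\rho_\varepsilon(y^\varepsilon)\to0$ because $c>0$. It follows that $x,y\in Z_-$ and $|M(x)\cup M(y)|\ge P$. If $x$ or $y$ lies in $Z_+$, Lemma 4(a) applies.

Otherwise $p$ is odd and $|M(x)|=|M(y)|=P/2$. The inclusions $M(x^\varepsilon)\subset M(x)$ and $M(y^\varepsilon)\subset M(y)$ must then be equalities, and the two peak sets are disjoint. For small $\varepsilon$, both $x^\varepsilon$ and $y^\varepsilon$ lie in $U_\varepsilon$. The ratio of their scale factors is a fixed nonzero power of $\varepsilon$, which cannot tend to $c\in(0,1]$.

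*(iii) $c>0$, and some entry of the rescaled pair exceeds $a_\varepsilon$ in modulus.* The rescaled vectors agree at an index $i_0$ carrying their largest modulus, and we may take $i_0$ fixed. In the limit,
$$i_0\in M(x)\cap M(y),\qquad y_{i_0}=cx_{i_0},\qquad \|y\|_\infty=c\|x\|_\infty.$$
Let $a\le\|y\|_\infty$ be a level at which $(cx,y)$ is tied.

- If $c=1$, clip $x$ and $y$ to $[-a,a]$. Their difference is unchanged, and Lemma 4(c) applies to the clipped pair.
- If $c<1$ and $a<\|y\|_\infty$, then $y=cx$ on $M(x)$. Hence $M(x)\subset M(y)$, and Lemma 4(b) applies.
- If $c<1$ and $a=\|y\|_\infty$, then $|M(x)\cup M(y)|\ge P$. For $x\in Z_+$, Lemma 4(c) applies. For $x\in Z_-\setminus Z_+$, we have $P=2k_+$ and $|M(x)|=k_+$. The peak sets intersect, so $|M(y)|\ge k_++1$, and Lemma 4(a) applies to $(y,x)$.

This proves the claim. It remains to pass from (8) to a CNN. With filters of size two, let the $l$-th layer store $l+1$ consecutive entries of $z$ in its channels; a similar packing is used in [15]. After $m-1$ layers the signal has length one and its channels contain $z$. Further layers of filter size one are fully connected. By Theorem 1 they approximate (8) uniformly on $\mathcal K$, up to an additive constant, and a sufficiently close approximation is separating. □

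#### 2.4.3 Case III: $\theta\ge1$ or $\Phi_p(\theta)\le s$

We use two forms of the Borsuk–Ulam theorem [12]. A continuous map $S^p\to\mathbb R^p$ identifies two antipodal points. A continuous odd map $S^p\to\mathbb R^{p+1}\setminus\{0\}$ is not null-homotopic.

*Proof of Theorem 3, part 2.* Suppose that $T:\mathcal K\to\mathbb R^p$ is separating, and extend it continuously to $\mathbb R^n$. Since $P\le n$, we may work in the first $P$ coordinates. If $\theta\ge1$, the sphere of radius $d_0/2$ in $\mathbb R^P$ lies in $\mathcal K$, which contradicts the first form of the theorem.

Now let $\theta<1$ and $\Phi_p(\theta)\le s$. We construct pairs $(x,y)$ that depend continuously on a point $w$ of the sphere $S=\{w\in\mathbb R^P:\|w\|_\infty=2\}$ and on $r\in[P/2,P]$.

For $1\le j\le\lfloor P/2\rfloor$, put
$$c_j=\frac{1+[w_{2j}]_{-1}^1}2,\qquad \tilde v_{2j}=w_{2j}-[w_{2j}]_{-1}^1,$$
and let $\tilde v_i=w_i$ for odd $i$. Then $\tilde v\ne0$, and we set $v=d_0\tilde v/\|\tilde v\|$. Next define
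$$\xi_j=\big[r-\lceil P/2\rceil-j+1\big]_0^1,\qquad t_{2j-1}=\xi_j+(1-\xi_j)c_j,\qquad t_{2j}=\xi_j+(1-\xi_j)(1-c_j).$$
If $P$ is odd, also let $t_P=\min\{1,r-\lfloor P/2\rfloor\}$. With $\gamma=\gamma(r)$ from Lemma 1, put
$$u_i=\alpha_++\gamma t_i,\qquad x_i=u_iv_i,\qquad y_i=-(1-u_i)v_i.$$
Then $\|x-y\|=d_0$ and $\|x\|,\|y\|\le d_0\le R$.

Consider the list $1,\xi_1,\dots,1,\xi_{\lfloor P/2\rfloor}$, followed by $t_P$ when $P$ is odd. It has $P$ entries in $[0,1]$, their sum is $r$, and at most one of them is not an integer. If $c_j\in\{0,1\}$, then $t_{2j-1},t_{2j}$ are $1,\xi_j$ in some order. Otherwise $v_{2j}=0$ and $\xi_j\le t_{2j-1}\le1$. Since $\pi_\pm$ are nondecreasing and vanish at zero,
$$\sum_{i:\,v_i\ne0}\pi_+(t_i)\le F_+(r,\gamma)\le s,\qquad \sum_{i:\,v_i\ne0}\pi_-(1-t_i)\le F_-(P-r,\gamma)\le s.$$
Now (2) and (6) give
$$\frac{\eta(x)^2}{\alpha_+}+\frac{\eta(y)^2}{\alpha_-}\le\sum_iu_iv_i^2+\sum_i(1-u_i)v_i^2=d_0^2.$$
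By (3), if $\eta(x)=\eta(y)$, then both are at most $\beta$. In that event $x,y\in\mathcal K$, so $T(x)\ne T(y)$. Hence
$$G(w,r)=\big(T(x)-T(y),\ \eta(x)-\eta(y)\big)\in\mathbb R^P$$
never vanishes.

At $r=P/2$ we have $\alpha_+=\alpha_-$. Replacing $w$ by $-w$ sends $v$ to $-v$ and each $t_i$ to $1-t_i$, so it exchanges $x$ and $y$. Thus $G(\cdot,P/2)$ is odd.

At $r=P$ every $t_i$ equals 1, so $x=(1-\alpha_-)v$ and $y=-\alpha_-v$. Since $\alpha_-\le1/2$, the last coordinate of $G(\cdot,P)$ is nonnegative. The straight-line homotopy from this map to the constant $(0,\dots,0,1)$ therefore avoids zero. So the odd map $G(\cdot,P/2)$ is null-homotopic in $\mathbb R^P\setminus\{0\}$, a contradiction. □

**Remark 1.** *For $\beta=0$ and orthogonal $W$, the minimum is the classical value $\min\{n,2s\}$. Indeed, $p_0=2s$ for small $\beta>0$, and by compactness any continuous extension of a separating map for $\beta=0$ is separating for small $\beta>0$.*

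### 2.5 The necessity of nonlinearity

Our networks apply a nonlinearity before they reduce the dimension. The trace argument of Cohen, Dahmen and DeVore [3] shows that this order is necessary, even if the projection may depend on the classes.

**Theorem 5.** *Let $W=I$ and $R\ge d_0+\beta$. There are classes satisfying Assumption 1 such that $B\Omega_0\cap B\Omega_1\ne\emptyset$ for every linear map $B$ of rank at most $n\beta^2/(d_0+\beta)^2$.*

*Proof.* Take $\Omega_0=\{x:\|x\|\le\beta\}$ and $\Omega_1=\{(d_0+\beta)e_i:1\le i\le n\}$. Let $\Pi$ be the orthogonal projection onto the row space of $B$. Since $\sum_i\|\Pi e_i\|^2=\operatorname{rank}B$, some $y\in\Omega_1$ has $\|\Pi y\|\le\beta$. Then $\Pi y\in\Omega_0$ and $B\Pi y=By$. □

**Remark 2.** *The extractor in the preprint version of [1, Theorems 7 and 8] has the form $(\sigma(BWx),\sigma(-BWx))$, with $B$ of rank $O(s\log(m/s))$. By Theorem 5 it can fail to separate when $\beta>0$ is fixed and $n$ is large. The proof there applies the restricted isometry inequality to the tail of $Wx$, which need not be sparse. Theorem 4 establishes a small-filter separating network under a weaker hypothesis, and Theorem 7 below supplies a well-conditioned one.*

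## 3 Scaling Analysis of the Feature Extractors

We count parameters after the fixed transform $W$. The network of Theorem 4 has $O(m+J)$ of them, whereas the construction of [1] uses on the order of $ms\log(m/s)$ nonzero weights. Downsampling reduces the count further.

**Theorem 6.** *Under the hypotheses of Theorem 4, allow stride 3 and zero padding. Then there is a universal network with feature dimension $p$, with $2J+2+\lceil\log_3m\rceil$ layers after $W$, and with $O(J+p\log m)$ nonzero parameters. In particular, $p=\lceil Q\rceil$ needs $O(Q\log m)$ nonzero parameters.*

*Proof.* The separation argument in Theorem 4 used only that any $p$ columns of $A$ are independent. By Descartes' rule, this also holds for the matrix with rows $(1,\zeta_\nu,\dots,\zeta_\nu^{m-1})$, where $\zeta_1,\dots,\zeta_p$ are distinct positive numbers.

Pad the signal to length $3^L$, with $L=\lceil\log_3m\rceil$. In channel $\nu$, apply the filters $(1,\zeta_\nu^{3^l},\zeta_\nu^{2\cdot3^l})$ with stride 3, for $l=0,\dots,L-1$. Expanding each position in base 3 shows that this computes row $\nu$. For $p=\lceil Q\rceil$ we have $P/Q\ge1+1/Q$, so we may take $J=O(Q)$. □

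Theorems 3, 4 and 6 give a positive margin but do not estimate it. Standard compressed sensing arguments show that the margin must deteriorate with $n$ at the minimal dimension, and that a logarithmic number of extra features per nonzero entry prevents this.

**Theorem 7.** *Let $\theta<1$.*

1. *If $k=\lceil2s/\gamma_0\rceil\le m/2$, there is a CNN with $O(k\log(m/k))$ features that is 1-Lipschitz on $\mathcal D$ and has margin $\gamma_0d_0/8$.*
2. *If $W$ is orthogonal and $n>4s$, every $L$-Lipschitz map $\mathcal D\to\mathbb R^p$ with margin $\ell$ satisfies $(1+2Ld_0/\ell)^p\ge(n/4s)^{s/2}$.*

*Proof.* For part 1, let $\psi(z)=\sigma(z-\tau_0)-\sigma(-z-\tau_0)$. This map is 1-Lipschitz. For $z\in\mathcal K$, the vector $\psi(z)$ has at most $s+\beta^2/\tau_0^2\le k$ nonzero entries, and $\|z-\psi(z)\|^2\le\beta^2+s\tau_0^2$. If $x,y\in\mathcal K$ and $\|x-y\|\ge d_0$, the first formula in (7) gives
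$$\|\psi(x)-\psi(y)\|\ge d_0\big(1-\sqrt{1-\gamma_0/2}\big)\ge\gamma_0d_0/4.$$
There is a matrix $B$ with $O(k\log(m/k))$ rows such that $\|h\|/2\le\|Bh\|\le\|h\|$ for all $2k$-sparse $h$ [7, Chapter 9]. The channel packing of Section 2.4.2 realizes $B\psi(Wx)$ exactly, up to an additive constant.

For part 2, there are at least $(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements [7, Lemma 10.12]. Their indicator vectors, scaled to norm $d_0$, lie in $\mathcal K$ and are more than $d_0$ apart. Their images are $\ell$-separated and lie in a ball of radius $Ld_0$. Comparing volumes gives the bound. □

## 4 Conclusion

We determined the smallest feature dimension at which one convolutional extractor is universal for all approximately sparse classification problems with a given gap in an orthonormal basis. Compression requires $d_0>2\beta$. Above that threshold, the optimum for large $n$ is the least $p$ with $\Phi_p(\theta)>s$. Small filters lose nothing compared with arbitrary continuous maps, and two channels lose at most one feature.

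Two questions remain open. We do not know whether a bounded number of channels always attains the exact minimum. For a particular redundant frame our upper bound holds, but the true minimum may be smaller.

## Appendix A Proof of Lemma 1

For $\gamma>0$ and $t\in[0,1]$, put $u=\alpha_++\gamma t$ and
$$X(t,\gamma)=\frac{\gamma t(1-t)}{u(1-u)}.$$
Direct computation gives
$$\frac{\pi_+(t)}{\lambda_+}=t+\frac{\gamma t(1-t)}u,\qquad \frac{\pi_-(1-t)}{\lambda_-}=1-t+\frac{\gamma t(1-t)}{1-u},\qquad \frac1{\lambda_+}+\frac1{\lambda_-}=1+\frac1\gamma.$$
Hence, for $r\in[0,P]$ and $t=r-\lfloor r\rfloor$,
$$\frac{F_+(r,\gamma)-s}{\lambda_+}+\frac{F_-(P-r,\gamma)-s}{\lambda_-}=P+X(t,\gamma)-s-\frac s\gamma. \tag{9}$$

Let $q=\alpha_+\alpha_-=\theta^2(1-\gamma)/4$, so that $(1-\alpha_+)(1-\alpha_-)=q+\gamma$. For $0<t<1$,
$$\frac{u(1-u)}{t(1-t)}=\frac{1-t}t\alpha_+(1-\alpha_+)+\frac t{1-t}\alpha_-(1-\alpha_-)+2q+\gamma\ \ge\ \big(\sqrt q+\sqrt{q+\gamma}\big)^2.$$
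Equality holds at the unique $t^*(\gamma)\in(0,1)$ where the first two terms agree. This point depends continuously on $\gamma$, and $t^*(\gamma_0)=1/2$. Thus the maximum over $t$ of the right side of (9) is attained at $t^*(\gamma)$ and equals
$$\Delta(\gamma)=P+\big(\sqrt{q/\gamma}+\sqrt{1+q/\gamma}\big)^{-2}-s-\frac s\gamma.$$
Since $q/\gamma$ decreases in $\gamma$, the function $\Delta$ increases. Also $X(1/2,\gamma_0)=\gamma_0$, so $\Delta(\gamma_0)=P+\gamma_0-Q$.

*Part 1.* Take $\gamma=\gamma_0$ and $r=P/2$, which lies in $[k_+,k_++1]$. The two terms on the left of (9) are equal. The right side is $P-Q$ for odd $p$ and $P+\gamma_0-Q$ for even $p$. Whenever it is positive, $\Phi_p(\theta)>s$.

Conversely, suppose $\Phi_p(\theta)>s$. A maximizer in (4) has $\gamma>0$ and makes the left side of (9) positive. Therefore $0<\Delta(\gamma)\le\Delta(\gamma_0)=P+\gamma_0-Q$.

*Part 2.* For $r\in[P/2,P]$, define
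$$\gamma(r)=\max\{\gamma\in[0,\gamma_0]:F_+(r,\gamma)\le s\}.$$
Because $\alpha_+$ decreases in $\gamma$, the function $F_+(r,\cdot)$ increases strictly from zero. Together with the joint continuity of $F_+$ and its monotonicity in $r$, this shows that $\gamma(r)$ is positive, continuous and nonincreasing. Moreover,
$$F_+(P/2,\gamma_0)=F_-(P/2,\gamma_0)\le\Phi_p(\theta)\le s,$$
so $\gamma(P/2)=\gamma_0$.

Call $r$ *bad* if $F_-(P-r,\gamma(r))>s$. If $\gamma(r)=\gamma_0$, then $F_-(P-r,\gamma_0)\le F_+(r,\gamma_0)\le s$. So a bad $r$ has $\gamma(r)<\gamma_0$ and $F_+(r,\gamma(r))=s$.

No $r\in[P/2,k_++1]$ is bad. Otherwise a small increase of $\gamma$ would make both entries in (4) exceed $s$.

The continuous function $r-k_+-t^*(\gamma(r))$ is nonpositive at $P/2$ and positive at $k_++1$, so it vanishes at some $r_0$ in this interval. As $r_0$ is not bad, (9) gives $\Delta(\gamma(r_0))\le0$. If some $r>r_0$ were bad, then (9) would give
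$$0<\Delta(\gamma(r))\le\Delta(\gamma(r_0))\le0.$$
Hence no $r$ is bad. □
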